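# Multiple Kernel SVM Based on Many-Stage Learning: Sharp Rates and a Second Optimal Number of Stages

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The MKSVM-TSL algorithm of Gong et al. divides $n$ samples into $k+1$ batches of size $N$. Each SVM is trained from scratch on one batch, and its predecessor acts only through the Markov chain that selects that batch. We ask whether the last SVM can nevertheless be as accurate as an SVM trained on all $n$ samples. We answer this for a mean of linear kernels, Gaussian inputs in dimension $d\ge3$ and logistic-type labels. The regularization parameter has the critical value $1/4$. Above it, the worst-case excess error is of order $\sqrt{d/N}$, the rate of a single batch. At it, the full-sample minimax rate $\sqrt{d/n}$ holds up to almost $\sqrt{n/d}$ stages. Below it, the error is of exact order $\min\{\sqrt{d/N},1/(k+1)\}+d/N$. In this last case, adding stages at fixed $n$ first harms accuracy, then improves it from $k\asymp(n/d)^{1/3}$ on, and restores the minimax rate at $k\asymp\sqrt{n/d}$.

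**INDEX TERMS** Two-stage learning, multiple kernel SVM, Markov sampling, number of stages, minimax learning rate.

## I. INTRODUCTION

Multiple kernel learning lets a support vector machine (SVM) combine several sources of features, but training is expensive on large samples. Markov sampling addresses this cost by using a preliminary classifier to select the training set. Xu et al. [2] studied SVM classification with such samples. Zou et al. [3] repeated the selection $k$ times. Gong et al. [1] introduced multiple kernel SVM based on two-stage learning (MKSVM-TSL), in which one pre-learning batch and $k$ formal-learning batches share a budget of $n$ samples. They observed that $k+1\approx n^\gamma$ reduces the training cost polynomially. Their generalization bound, however, treats the data distribution as the stationary law of the chain and does not involve $k$.

Repeated training has also been studied elsewhere. Zhang et al. [4] proved that averaging about $\sqrt n$ separately trained estimators preserves the full-sample rate for smooth convex problems. Oymak and Gulcu [5] analyzed self-training on Gaussian mixtures. Takahashi [6] predicted by the replica method that many small self-training updates accumulate information. Das et al. [7] proved that a round of retraining can help under label noise. Two further works are closest in spirit to ours. Immorlica et al. [8] showed that a learner with limited data retention can emulate stochastic gradient descent by deliberately choosing which points to keep. Hardt [9] showed that suitably regularized retraining converges to the direction of a stable signal, even when the model's influence on its data is much stronger than that signal.

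MKSVM-TSL averages nothing and keeps no old samples, and its sampler was not designed to store information. This raises the following problem: *is the accuracy of its output governed by the $N$ samples of the last batch, or by all $n$ samples?*

We study this in a model where the ordinary SVM is minimax optimal, so that any loss is caused by the division into stages. The contributions are as follows.

- The worst-case excess error is determined for every number of stages, with constants independent of the dimension. The only gap is a logarithm in one term at the critical regularization parameter.
- Below the critical parameter the error is not monotone in $k$, and batches of size $\sqrt{nd}$ attain the minimax rate of all $n$ samples.

To our knowledge, none of the works above gives these rates or this non-monotonicity.

Section II fixes the model and Section III describes the algorithm. Section IV states the results, Section V discusses them, and Section VI concludes. The proofs are in Appendix A.

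## II. MULTIPLE KERNEL SVM FORMULATION

Let $(X,Y)$ have distribution $\rho$ on $\mathbb R^d\times\{-1,1\}$. Divide the coordinates into $M$ groups and give group $p$ the kernel $K_p(x,x')=M\,x_{(p)}\cdot x'_{(p)}$. With the mean weights $1/M$ of [1], the combined kernel is $x\cdot x'$. The factor $M$ only fixes the scale of the regularization parameter.

A sample enters the problem only through $\xi=YX$. With the hinge loss $l(w,\xi)=(1-w\cdot\xi)_+$, the MKSVM solution for a batch $\xi_1,\dots,\xi_N$ is
$$\hat w=\arg\min_{w\in\mathbb R^d}\ \frac1N\sum_{i=1}^N l(w,\xi_i)+\lambda|w|^2. \tag{1}$$
We write $\mathcal R(w)=P(\operatorname{sign}(w\cdot X)\ne Y)$, and $\mathcal R^*$ for the Bayes error.

## III. ALGORITHM AND COMPLEXITY ANALYSIS

### A. MKSVM-TSL ALGORITHM

Put $m=k+1$ and $n=mN$.

> **Algorithm 1.** Set $w_0=0$. For $t=0,\dots,m-1$:
> 1. Draw a current sample $\xi$ from $\rho$.
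> 2. Draw a proposal $\xi'$ from $\rho$. Make it the current sample with probability $\min\{1,e^{-l(w_t,\xi')}/e^{-l(w_t,\xi)}\}$.
> 3. Repeat step 2 until $N$ samples have been recorded. Let $w_{t+1}$ solve (1) on these samples.
>
> Output $w_m$.

At $t=0$ every proposal is accepted, so this stage is the pre-learning. We treat two recording rules.

- The *accepted-only sampler* records a sample when it is accepted, as in [1]. Put $\lambda_c=1/4$.
- The *Metropolis sampler* records the current sample after every proposal. Put $\lambda_c=1/2$.

Algorithm 1 differs from the implementation in [1] in three ways. It draws from $\rho$ instead of a finite pool, restarts the chain at each stage, and omits the two tuning parameters that speed up acceptance.

### B. COMPLEXITY ANALYSIS

The acceptance probability is bounded below (Appendix A), so the expected number of draws is $O(n)$. In the cost model of [1], one SVM costs $O(N^q)$ with $q\in[2,3]$, and Algorithm 1 costs $O(nN^{q-1})$. The choice $N\asymp\sqrt{nd}$ therefore replaces $n^q$ by $n(nd)^{(q-1)/2}$.

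## IV. THEORETICAL ANALYSIS OF MKSVM-TSL

**Assumption 1:** We have $d\ge3$, $X\sim\gamma_d:=\mathcal N(0,I_d)$ and $P(Y=1\mid X)=F(\theta\cdot X)$, where $0<|\theta|\le1$. The link $F:\mathbb R\to(0,1)$ satisfies $F(-u)=1-F(u)$ and has a continuous, positive, bounded derivative.

Logistic and probit links of any fixed scale are included. The algorithm knows neither $F$ nor $\theta$.

**Definition 1:** The worst-case excess error of Algorithm 1 is
$$W=\sup_{0<|\theta|\le1}\mathbb E\,[\mathcal R(w_m)-\mathcal R^*].$$

Throughout, $\lambda>0$ is fixed. Positive constants $c,C$ depend only on $F$ and $\lambda$, and $\asymp$ means equality up to such constants.

**Theorem 1:** *Let Assumption 1 hold. There is a constant $C_0$ such that the following statements hold for both samplers, all $N\ge C_0d$ and all $m\ge1$.*

*(i) If $\lambda>\lambda_c$, then $W\asymp\sqrt{d/N}$.*

*(ii) If $\lambda=\lambda_c$, then*
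$$c\Big(\sqrt{\frac dn}+\frac dN\Big)\le W\le C\Big(\sqrt{\frac dn}+\frac dN\log\frac Nd\Big).$$

*(iii) If $\lambda<\lambda_c$, then*
$$W\asymp\min\Big\{\sqrt{\frac dN},\ \frac1m\Big\}+\frac dN .$$

For a fixed budget, this gives the following learning rates.

**Theorem 2:** *Under the assumptions of Theorem 1, let $m\asymp(n/d)^\gamma$ with $0\le\gamma<1$. Then $W\asymp(d/n)^{\vartheta}$, with $\vartheta$ as in the table. For $\lambda=\lambda_c$ and $\gamma\ge1/2$, this holds up to a factor $\log(n/d)$.*

| | $0\le\gamma\le1/3$ | $1/3\le\gamma\le1/2$ | $1/2\le\gamma<1$ |
|---|---|---|---|
| $\lambda>\lambda_c$ | $(1-\gamma)/2$ | $(1-\gamma)/2$ | $(1-\gamma)/2$ |
| $\lambda=\lambda_c$ | $1/2$ | $1/2$ | $1-\gamma$ |
| $\lambda<\lambda_c$ | $(1-\gamma)/2$ | $\gamma$ | $1-\gamma$ |

*Moreover, for $\lambda<\lambda_c$ and any $m$, with $m_*=\sqrt{n/d}$,*
$$\frac{W}{\sqrt{d/n}}\asymp\min\Big\{\sqrt m,\frac{m_*}{m}\Big\}+\frac m{m_*}. \tag{2}$$

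**Remark 1:** (i) The rate $\sqrt{d/n}$ is minimax optimal (Proposition 3), and the ordinary SVM, $m=1$, attains it. By (2), it is attained in exactly two regimes when $\lambda<\lambda_c$: bounded $m$, and $m\asymp m_*$.

(ii) For $\lambda<\lambda_c$ and $m\ge N/d$ we have $W\asymp d/N$, without a uniform low-noise condition. The last SVM sees $N$ samples, yet its worst-case accuracy would require order $N^2/d$ independent ones.

## V. DISCUSSIONS

### A. HOW THE SAMPLER CARRIES INFORMATION

Propositions 1 and 2 show that the classifiers obey
$$w_{t+1}=\alpha_tw_t+\beta_t\theta+\zeta_{t+1}. \tag{3}$$
Here $\beta_t\asymp1$, the noise $\zeta_{t+1}$ has size $\sqrt{d/N}$, and $\alpha_t\approx\lambda_c/\lambda$ when $w_t$ and $\theta$ are small. Informally, old batches are discounted for $\lambda>\lambda_c$ and summed for $\lambda=\lambda_c$.

For $\lambda<\lambda_c$, the noise of the first few batches is amplified until $|w_t|\asymp1$. A signal weaker than $\sqrt{d/N}$ then leaves the classifier pointing in a wrong direction. Each later stage turns it by about $|\theta|$, so the mistake survives when $|\theta|\ll1/m$. This explains the minimum in Theorem 1(iii).

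### B. SCOPE

The terms other than $d/N$ come from weak signals, as does the minimax rate itself. The proofs use Gaussian inputs, linear kernels and a fixed $\lambda$, and we make no claim for the nonlinear kernels used in the experiments of [1]. Those experiments stop at $k=8$, the least accurate value tried. We have run no experiments of our own.

## VI. CONCLUSION

In the model studied here, Markov sampling alone can pass the information of all earlier batches to an SVM trained from scratch. Whether it does so depends on an explicit critical regularization parameter. Below that parameter, the accuracy lost by using a moderate number of stages is fully recovered, up to a constant, by using $\sqrt{n/d}$ stages.

## APPENDIX A

Put $\delta=d/N$, which we take smaller than a suitable constant, and put $h=|\theta|$. Comparison with $w=0$ shows that every SVM solution has length at most $R=\lambda^{-1/2}$. We write $\|\cdot\|_q$ for the $L^q$ norm of the Euclidean length, and $\bar w=w/|w|$. Define
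$$r=|w|,\qquad x=w\cdot\bar\theta,\qquad y=|w-x\bar\theta|,\qquad \Psi(w)=1-\bar w\cdot\bar\theta=\tfrac12|\bar w-\bar\theta|^2,$$
with $\Psi(0)=1$. A subscript $t$ refers to $w_t$. For $w\ne0$ and $\Gamma>0$,
$$\frac{y^2}{2r^2}\le\Psi(w)\le\frac{2|w-\Gamma\bar\theta|^2}{\Gamma^2}. \tag{4}$$
Below, $G,G'$ are independent with law $\gamma_d$, and $\varphi$ is the standard normal density.

**Lemma 1:** $\mathcal R(w)-\mathcal R^*\asymp h\Psi(w)$.

*Proof:* The excess error is the integral of $|2F(\theta\cdot X)-1|$ over the disagreement region. In the plane of $w$ and $\theta$, this region consists of two sectors whose angle $\phi$ is the angle between $w$ and $\theta$. We have $|2F(u)-1|\le C|u|$, and $|2F(u)-1|\ge c|u|$ for $|u|\le1$. Polar coordinates give both bounds, since $\int_0^\phi\sin u\,du=\Psi(w)$. ∎

**Lemma 2:** Let $V=1+(|G|^2+|G'|^2)/d$. For every vector $v$, unit vector $u$ and $\eta>0$,
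$$\mathbb E\big[(1+|u\cdot G|)\,\mathbf 1\{|v\cdot G-1|\le\eta V\}\big]\le C\eta .$$

*Proof:* Let $z=\bar v\cdot G$, using any unit vector if $v=0$. Then $(1+|u\cdot G|)V^3$ is at most $(1+|z|)^7$ times a variable that is independent of $z$ and has bounded mean. Also
$$\mathbb E[(1+|z|)^7\mathbf 1\{\,||v|z-1|\le\eta\}]\le C\eta .$$
This is trivial for $\eta>1/2$. For $\eta\le1/2$, the event is an interval whose length is at most $4\eta z$ at each of its points $z$, and $z(1+z)^7\varphi(z)$ is bounded. Hence the event $\{j\le V<j+1\}$ contributes at most $Cj^{-3}(j+1)\eta$. Sum over $j\ge1$. ∎

### A. ONE STAGE

Fix the previous classifier $w$, with $|w|\le R$, and let $w^+$ be the next one. The law of $\xi=YX$ is $\nu=2F(\theta\cdot\xi)\gamma_d$. Put $\omega(u)=e^{-(1-u)_+}$. By Jensen's inequality, $Z:=\int\omega(w\cdot\xi)\,d\nu\ge c$. From any state, a proposal is accepted with probability at least $Z$.

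For the Metropolis sampler put $g=\omega$. For the accepted-only sampler put
$$g(u)=\int\min\{\omega(u),\omega(w\cdot\xi')\}\,\nu(d\xi'),$$
so that its transition kernel is $\min\{\omega(w\cdot\xi),\omega(w\cdot\xi')\}\nu(d\xi')/g(w\cdot\xi)$. In both cases $g$ is 1-Lipschitz and $Z\omega\le g\le\omega$. The kernel $P$ of the recorded chain is reversible for
$$\pi=\chi\gamma_d,\qquad \chi(\xi)=2F(\theta\cdot\xi)\,g(w\cdot\xi)/Z_g,$$
where $Z_g\ge Z^2$ is the normalizing constant. It satisfies
$$Z_g\pi\le P(\xi,\cdot)\le\mathrm{Dirac}_\xi+C\gamma_d. \tag{5}$$
Let $T(w)$ minimize $\int l(v,\xi)\,d\pi+\lambda|v|^2$ over $v$, and put $a=\lambda_c/\lambda$.

**Proposition 1:** $T(w)=\alpha w+\beta\theta$, where $\alpha,\beta\in[c,C]$ and
$$a-Ce^{-c/(|w|+h)^2}\le\alpha\le a .$$

*Proof:* Let $S(v)=\int_{v\cdot\xi<1}\xi\,d\pi$. We use Gaussian integration by parts, as Brillinger [10] did for single-index models:
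$$S(v)=A(v)w+B(v)\theta-J(v)v, \tag{6}$$
where
$$A=\frac1{Z_g}\int_{v\cdot\xi<1}g'(w\cdot\xi)\,d\nu,\qquad B=\frac2{Z_g}\int_{v\cdot\xi<1}F'(\theta\cdot\xi)g(w\cdot\xi)\,d\gamma_d,\qquad J=\frac{\varphi(1/|v|)}{|v|}\,\mathbb E\chi(G_v).$$
Here $G_v=G+(1-v\cdot G)v/|v|^2$ has the law of $G$ given $v\cdot G=1$, and $J(0)=0$. At $v=T(w)$ we have $2\lambda v=S(v)$. Thus $\alpha=A/(2\lambda+J)$ and $\beta=B/(2\lambda+J)$. If $w=0$, we set $\alpha=a$ instead.

The numbers $A,B,J$ lie in $[0,C]$, so $|v|\le C(|w|+h)$. Consider the set where $w\cdot\xi\le0$ and $|w\cdot\xi|,|v\cdot\xi|,|\theta\cdot\xi|\le1/2$. Its Gaussian measure is at least $c$, and $F,F',g\ge c$ on it. This gives $B\ge c$.

For $w\ne0$ we have $g'(u)=\psi(u)\mathbf 1\{u<1\}$, where $\psi=\omega$ for the Metropolis sampler and $\psi(u)=\omega(u)\,\nu(w\cdot\xi'>u)$ for the accepted-only sampler. Since $\nu(w\cdot\xi'>0)\ge c$, the same set gives $A\ge c$.

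The integral $\int\psi(w\cdot\xi)\,d\nu$ equals $Z_g$ in the first case. In the second it equals $Z_g/2$, by symmetry between $\xi$ and $\xi'$. In both cases it is $2\lambda_cZ_g$. Therefore
$$0\le2\lambda_c-A\le C\gamma_d(w\cdot\xi\ge1)+C\gamma_d(v\cdot\xi\ge1).$$
The right side and $J$ are both at most $Ce^{-c/(|w|+h)^2}$. ∎

**Proposition 2:** Let $\zeta=w^+-T(w)$, and let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(w,\theta)$. Then $w^+\ne0$ almost surely, and
$$\|\zeta\|_6\le C\sqrt\delta,\qquad|\mathbb E\zeta|\le C\delta,\qquad\mathbb E|\Pi\zeta|^2\ge c\delta .$$

*Proof:* Condition on the acceptance decisions and on the components of all draws in $\operatorname{span}(w,\theta)$. The $\Pi$-components of distinct draws are then independent standard Gaussians. This also holds if the chain starts from $\pi$. In particular $\sum\xi_i\ne0$ almost surely, so $w^+\ne0$.

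*Step 1: independent blocks.* We use Nummelin's splitting [11]. By (5), $P=p\pi+(1-p)P_0$ with $p=Z_g/2$, where $P_0$ is a Markov kernel and $\pi P_0=\pi$. At each step we toss a coin with head probability $p$, and move by $\pi$ on heads and by $P_0$ on tails. From (5) and induction,
$$P_0^j(\xi,\cdot)\le\mathrm{Dirac}_\xi+Cj\gamma_d. \tag{7}$$

By strong convexity, deleting a set $I$ of terms from the sum in (1) moves the solution by at most $(2\lambda N)^{-1}\sum_{i\in I}|\xi_i|$. This is the stability argument of [12]. Couple the chain to a stationary one using the same coins, so that the two agree from the first head on. By (7), their SVM solutions differ by at most $C\sqrt d/N\le C\delta$ in $L^6$. We may therefore assume stationarity.

The heads divide the indices into blocks. Given the coins, the blocks are independent and each $\xi_i$ has law $\pi$. Let $\mathcal B_i$ be the block containing $i$. Its length $\ell_i$ has bounded moments of every order.

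*Step 2: moments.* Put $v=T(w)$ and $I_i=\mathbf 1\{v\cdot\xi_i<1\}$. Strong convexity gives
$$2\lambda|\zeta|\le\Big|N^{-1}\sum_iI_i\xi_i-S(v)\Big|.$$
Independent centered vectors in a Hilbert space satisfy $\|\sum_j U_j\|_6^2\le C\sum_j\|U_j\|_6^2$, by symmetrization and the Kahane–Khintchine inequality [13]. Apply this to the blocks, given the coins. The result is $\|\zeta\|_6^2\le CdN^{-2}\|\sum_i\ell_i\|_3\le C\delta$. In the same way, $U:=N^{-1}\sum_j\Pi\xi_j$ satisfies $\|U\|_6\le C\sqrt\delta$.

*Step 3: leaving out a block.* The optimality condition for (1) is $2\lambda w^+=N^{-1}\sum b_i\xi_i$. Here $b_i\in[0,1]$, with $b_i=1$ if $w^+\cdot\xi_i<1$ and $b_i=0$ if $w^+\cdot\xi_i>1$.

Let $w^{(i)}$ be the solution with $\mathcal B_i$ deleted, so that $\|w^+-w^{(i)}\|_2\le C\delta$. Let $\mathcal H_i$ be generated by the coins and the other blocks. If $b_i\ne\mathbf 1\{w^{(i)}\cdot\xi_i<1\}$, then for some $j\in\mathcal B_i$,
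$$|w^{(i)}\cdot\xi_i-1|\le|\xi_i|\,|w^+-w^{(i)}|\le C\ell_i(|\xi_i|^2+|\xi_j|^2)/N .$$
By (7), the law of $(\xi_i,\xi_j)$ given $\mathcal H_i$ is at most $C\,\mathrm{Law}(G,G)+C\ell_i\,\mathrm{Law}(G,G')$. Lemma 2 and a union bound over $j$ give, for every $\mathcal H_i$-measurable unit vector $u$,
$$\mathbb E\Big[(1+|u\cdot\xi_i|)\,\mathbf 1\big\{b_i\ne\mathbf 1\{w^{(i)}\cdot\xi_i<1\}\big\}\ \Big|\ \mathcal H_i\Big]\le C\ell_i^3\delta. \tag{8}$$
Consequently $\mathbb E[b_i\xi_i\mid\mathcal H_i]=S(w^{(i)})+O(\ell_i^3\delta)$ in Euclidean length.

*Step 4: bias.* The derivative of $-S$ at $z\ne0$ is
$$H(z)=\frac{\varphi(1/|z|)}{|z|}\,\mathbb E[\chi(G_z)G_zG_z^\top]\succeq0 .$$
For a unit vector $u$ and $|z|\le R$, both $u\cdot G_z$ and its unit directional derivatives in $z$ have $L^3$ norm at most $C|z|^{-2}$. Moreover $\chi$ is a bounded Lipschitz function of two linear forms, and $\varphi(1/|z|)$ absorbs every negative power of $|z|$. Hence $H$, with $H(0)=0$, is bounded and Lipschitz in operator norm, uniformly in $d$. By Steps 2 and 3,
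$$2\lambda\,\mathbb Ew^+=\mathbb ES(w^+)+O(\delta)=2\lambda v-H(v)\,\mathbb E\zeta+O(\delta).$$
Thus $(2\lambda I+H(v))\mathbb E\zeta=O(\delta)$, which proves the bias bound.

*Step 5: lower bound.* Write $U=U_i+U^{(i)}$, where $U_i$ is the contribution of $\mathcal B_i$. Then
$$\mathbb E[b_i\xi_i\cdot U]=\mathbb E[I_i\xi_i\cdot U]+\mathbb E[(b_i-I_i)\xi_i\cdot U^{(i)}]+\mathbb E[(b_i-I_i)\xi_i\cdot U_i].$$

Since $\Pi v=0$, the first paragraph of the proof gives $\mathbb E[I_i\,\Pi\xi_i\cdot\Pi\xi_j]\ge0$ for all $j$. Keeping only $j=i$, the first term is at least $(d-2)\pi(v\cdot\xi<1)/N\ge c\delta$.

By (6), $|\Pi S(z)|\le C|\Pi z|$. Conditioning on $\mathcal H_i$ therefore bounds the second term in absolute value by $C\sqrt\delta\,\|\Pi\zeta\|_2+C\delta^{3/2}$.

For the third term, (8), Lemma 2 and Markov's inequality give
$$P(b_i\ne I_i)\le C\delta+P(|v\cdot\xi_i-1|\le\delta^{1/4})+P(|(w^{(i)}-v)\cdot\xi_i|>\delta^{1/4})\le C\delta^{1/4}.$$
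Also $\|\xi_i\cdot U_i\|_2\le C\delta$, so this term is $O(\delta^{9/8})$.

The average over $i$ of the left side is $2\lambda\mathbb E[\Pi\zeta\cdot U]\le C\sqrt\delta\,\|\Pi\zeta\|_2$. Hence $c\delta\le C\sqrt\delta\,\|\Pi\zeta\|_2+C\delta^{9/8}$, and the claim follows for small $\delta$. ∎

We have now established (3). Since $y_m\ge|\Pi\zeta_m|$, inequality (4) gives
$$c\delta\le\mathbb Ey_m^2\le2\,\mathbb E[r_m^2\Psi_m]\le C\|r_m\|_4^2\sqrt{\mathbb E\Psi_m}. \tag{9}$$
Taking $h=1$ and using $r_m\le R$ in the middle expression, we get
$$W\ge c\delta\quad\text{for every }\lambda\text{ and }m. \tag{10}$$

The next bound is a standard information argument. We include it because the number of draws is random.

**Proposition 3:** Every procedure that outputs a linear classifier after $O(n)$ expected draws has worst-case excess error at least $c\sqrt{d/n}$.

*Proof:* Let $\bar\theta$ be uniform on the sphere. Relative to uniformly random labels, one draw has Kullback–Leibler divergence at most $Ch^2$. By the chain rule, the whole experiment has divergence at most $Cnh^2$. For a fixed unit vector $u$ we have $\mathbb Ee^{b\bar\theta\cdot u}\le e^{b^2/(2d)}$. The Donsker–Varadhan inequality then gives
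$$b\,\mathbb E[1-\Psi]\le Cnh^2+b^2/(2d)\quad\text{for all }b>0.$$
Thus $\mathbb E[1-\Psi]\le Ch\sqrt{n/d}$. Take $h=c\sqrt{d/n}$ and apply Lemma 1. ∎

### B. THE CASES $\lambda\ge\lambda_c$

**Proof of Theorem 1(i):** Here $\alpha_t\le a<1$. By (3), $w_m=\Gamma\theta+V$ with $\Gamma\asymp1$ and $|V|\le\sum_ja^{m-j}|\zeta_j|$. Hence $\|V\|_4\le C\sqrt\delta$, and (4) gives $h\,\mathbb E\Psi_m\le C\min\{h,\delta/h\}\le C\sqrt\delta$. For $h=\sqrt\delta$ we have $\|r_m\|_4\le C\sqrt\delta$, so (9) gives $\mathbb E\Psi_m\ge c$. ∎

**Proof of Theorem 1(ii):** The lower bound follows from (10) and Proposition 3.

For the upper bound, note that $\alpha\le1$. Choose $\varrho=c/\sqrt{\log(1/\delta)}$ so that $\alpha\ge1-\delta$ whenever $|w|,h\le\varrho$. Consider a window of $\ell\le1/\delta$ stages, and relabel its start as time $0$. Iterating (3) gives
$$w_j=\Lambda_jw_0+\Gamma_j\theta+V_j,\qquad\Lambda_j=\prod_{i<j}\alpha_i,\qquad\Gamma_j\ge cj\Lambda_j .$$
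The coefficients of $\zeta_1,\dots,\zeta_j$ in $V_j$ increase to $1$. Summation by parts therefore gives
$$|V_j|\le\Xi:=2\max_{i\le\ell}|\zeta_1+\dots+\zeta_i|.$$
By Doob's inequality and Proposition 2, $\mathbb E\Xi^2\le C\ell\delta$.

We claim that if $\Xi\le\varrho/2$, and either $w_0=0$ or $\ell\ge1/h$, then
$$h\Gamma_\ell\ge c\min\{\ell h,\varrho\}. \tag{11}$$
For $h>\varrho$, this follows from $\Gamma_\ell\ge c$. Otherwise let $j<\ell$ be the last index with $r_j>\varrho$, or $j=0$ if there is none. All later factors $\alpha_i$ are at least $1-\delta$, so $\Gamma_\ell\ge c\max\{\Gamma_j,\ell-j\}$. This proves (11) if $j<\ell/2$. If $j\ge\ell/2$, then $\Lambda_j|w_0|\le Ch\Gamma_j$. Hence $\varrho<r_j\le Ch\Gamma_j+\varrho/2$, which again proves (11).

Put $\ell_0=\lceil C_1/h\rceil$ with $C_1$ large. We may assume $\ell_0\le1/\delta$, since otherwise $h\le C\delta$.

If $m\le\ell_0$, use one window starting at the origin. By (4), (11) and Markov's inequality,
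$$h\,\mathbb E\Psi_m\le\min\Big\{2h,\ \frac{C\delta}{mh}+\frac{C\delta}{\varrho^2}\Big\}\le C\sqrt{\frac\delta m}+\frac{C\delta}{\varrho^2}.$$

If $m>\ell_0$, divide the run into an initial window of length at most $\ell_0$ and further windows of length $\ell=\ell_0$. At the end of the initial window, $y\le\Xi$. In each further window, $h\Gamma_\ell\le2R+\Xi$ and $\Lambda_\ell\le Ch\Gamma_\ell/C_1$. For large $C_1$, these give
$$y_\ell\le y_0/2+C\Xi,\qquad x_\ell\ge h\Gamma_\ell/2-\Xi .$$
Iterating the first inequality gives $\mathbb Ey_m^2\le C\delta/h$. By the second and (11), $x_m\ge c\varrho$ except with probability $C\delta/(h\varrho^2)$. Then (4) with $\Gamma=x_m$ gives $h\,\mathbb E\Psi_m\le C\delta/\varrho^2$. Since $\delta/m=d/n$, the proof is complete. ∎

### C. THE CASE $\lambda<\lambda_c$

Put $\epsilon=(a-1)/4>0$. By Proposition 1, $\alpha\ge1+3\epsilon$ when $|w|$ and $h$ are small, and $\alpha\ge c$ always. So there are constants $r_*,h_0>0$ such that, for $h\le h_0$ and all $w$,
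$$\alpha|w|\ge(1+3\epsilon)\min\{|w|,r_*\},\qquad\beta h\le\epsilon r_* . \tag{12}$$

For $h\le h_0$, put $\mathcal G=\{r\ge r_*\}$. For $h>h_0$, put $\mathcal G=\{x\ge-c_1\}$, where $c_1>0$ is so small that $\alpha c_1\le\beta h_0/2$ always. In either case, Proposition 2 gives a constant $0<c_2\le c_1/2$ such that
$$w\in\mathcal G\ \Longrightarrow\ |T(w)|\ge c_2\ \text{ and }\ P(w^+\notin\mathcal G)\le C\delta^3. \tag{13}$$

We record three elementary facts. Let $v=T(w)\ne0$, $\Delta=\overline{w^+}-\bar v$ and $s=2-\Psi$.

First, $|\Delta|\le2|\zeta|/|v|$, and $\Delta$ differs from its linearization in $\zeta$ by at most $C|\zeta|^2/|v|^2$. Also $|\Delta|\ge|\Pi\zeta|/R$. Hence
$$\|\Delta\|_4\le C\sqrt\delta/|v|,\qquad|\mathbb E\Delta|\le C\delta/|v|^2,\qquad\mathbb E|\Delta|^2\ge c\delta. \tag{14}$$

Second, $v$ has the direction of $w+(\beta/\alpha)\theta$, and $\partial_x\log(\Psi/s)=-2/r$ at fixed $y>0$. So the ratio $\Psi/s$ decreases by a factor $e^{-ch}$ or better. Rearranging, and checking the case $y=0$ directly, gives the left inequality in
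$$ch\,s(v)\Psi(w)\le\Psi(w)-\Psi(v)\le Ch/|w|. \tag{15}$$
The right inequality follows from $|\bar v-\bar w|\le2\beta h/(\alpha|w|)$.

Third, a random variable $Q\ge\mu>0$ with mean $z$ satisfies
$$\mathbb E\frac1Q=\frac1z+\mathbb E\frac{(Q-z)^2}{z^2Q}\le\frac1z+\frac{\operatorname{Var}Q}{z^2\mu}. \tag{16}$$

The next lemma controls both the approach to $\bar\theta$ and the escape from the unstable direction $-\bar\theta$.

**Lemma 3:** There are constants $C_2\ge M_0\ge1$ with the following property. Let $h\ge C_2\delta$, $\mu=M_0\delta/h$ and $L=\Psi/(s+\mu)$. If $|T(w)|\ge c_2$, then
$$\mathbb EL(w^+)\le(1-ch)L(w)+C\delta .$$

*Proof:* We have the exact identities
$$s(w^+)=s(v)+(\bar v+\bar\theta)\cdot\Delta+\tfrac12|\Delta|^2,\qquad\Psi(w^+)=\Psi(v)+(\bar v-\bar\theta)\cdot\Delta+\tfrac12|\Delta|^2,$$
where $|\bar v+\bar\theta|^2=2s(v)$ and $|\bar v-\bar\theta|^2=2\Psi(v)$. By (14) and Young's inequality,
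$$c\delta-C\delta s(v)\le\mathbb Es(w^+)-s(v)\le C\delta .$$
Using whichever identity gives the smaller bound,
$$\operatorname{Var}s(w^+)\le C\delta\big(\min\{s(v),\Psi(v)\}+\delta\big)\le C\delta\big(s(v)\Psi(w)+\delta\big).$$

Put $z_0=s(w)+\mu$ and $z=\mathbb Es(w^+)+\mu$. For large $M_0$, the ratio $z/(s(v)+\mu)$ lies in $[1/2,3/2]$, so $z\ge z_0/2$. Put $K=h\,s(v)\Psi(w)+\delta$. By (15), $z-z_0\ge cK-C\delta s(v)$, while $\operatorname{Var}s(w^+)/\mu\le CK/M_0$. For large $M_0$, (16) therefore gives
$$\mathbb E\frac1{s(w^+)+\mu}-\frac1{z_0}\le-\frac{cK-C\delta s(v)}{zz_0}\le-\frac{ch\Psi(w)-C\delta}{z_0}.$$
The last step uses $K\ge h\Psi(w)(s(v)+\mu)/(2M_0)$. Since $1+L=(2+\mu)/(s+\mu)$, we obtain
$$\mathbb EL(w^+)\le(1-ch)L(w)+C\delta(1+L(w)).$$
Now take $C_2$ large. ∎

Note that $\Psi/3\le L\le2/\delta$. Also $L\le1$ when $x\ge0$, and $L\ge1/2$ when $x<0$.

Let $\sigma$ be the first time $t\ge0$ with $w_t\in\mathcal G$. Put $\tilde y^2=y^2+M_1\delta$ and $\tilde r^2=r^2+M_1\delta$, where $M_1\ge1$ is a large constant.

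**Lemma 4:** There is a constant $\kappa<1$ such that the following hold.

(a) From any starting point, $P(\sigma>t)\le C\kappa^t/\delta$. If $h\le h_0$, then also $\mathbb E[\tilde y_t^{-2}\mathbf 1\{\sigma\ge t\}]\le\kappa^t/\delta$.

(b) From a starting point $w\in\mathcal G$, $P(w_t\notin\mathcal G)\le C\delta^2$ for all $t$. If $h\ge C_2\delta$, then also
$$\mathbb E\Psi_t\le3e^{-cht}L(w)+C\delta/h .$$

*Proof:* (a) Let $h\le h_0$ and $w\notin\mathcal G$, and write $y_+$ for the value of $y$ at $w^+$. By (12) and Proposition 2,
$$\mathbb Ey_+^2\ge\alpha^2y^2-Cy\delta+c\delta\ge y^2+c(y^2+\delta),\qquad\operatorname{Var}y_+^2\le C\delta(y^2+\delta).$$
Put $z_0=\tilde y^2$ and $z=\mathbb E\tilde y_+^2$, so that $z\ge(1+c/M_1)z_0$. For large $M_1$, (16) gives
$$\mathbb E\tilde y_+^{-2}\le\frac1z+\frac{z-z_0}{2z^2}\le\frac12\Big(\frac1z+\frac1{z_0}\Big)\le\kappa\tilde y^{-2}.$$
Iterate this, using $\delta\le\tilde y^2\le C$.

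Now let $h>h_0$ and $w\notin\mathcal G$, so that $L(w)\ge1/2$. If $|T(w)|\ge c_2$, Lemma 3 gives $\mathbb EL(w^+)\le\kappa L(w)$. Otherwise $P(w^+\notin\mathcal G)\le C\delta^3$. In both cases $\mathbb E[L(w^+)\mathbf 1\{w^+\notin\mathcal G\}]\le\kappa L(w)$, and we iterate again.

(b) Decompose according to the last visit to $\mathcal G$. By (13) and (a),
$$P(w_t\notin\mathcal G)\le C\delta^3\sum_{j\ge0}\min\{1,C\kappa^j/\delta\}\le C\delta^2 .$$
Use Lemma 3 on $\mathcal G$ and $L\le2/\delta$ elsewhere. This gives $\mathbb EL(w_{t+1})\le(1-ch)\mathbb EL(w_t)+C\delta$, and the claim follows. ∎

From now on the chain starts at $w_0=0$. Let $\tau$ be the first time with $x_t<0$.

**Lemma 5:** For $t\ge1$, $P(\tau\le t)+\mathbb E\Psi_t\le C\delta(h^{-2}+t)$.

*Proof:* We may assume that $\delta/h^2$ is small. On $\{x\ge0\}$ we have $|T(w)|\ge\max\{ch,\alpha|w|\}$. Put
$$Q_j=\mathbb E\big[|T(w_j)|^{-2}\mathbf 1\{\tau>j\}\big]\le C/h^2 .$$

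Suppose $h\le h_0$. Given $w_j$, we have $(1+3\epsilon)r_{j+1}\ge(1+\epsilon)|T(w_j)|$ except with probability $C\delta/|T(w_j)|^2$. By (12),
$$Q_{j+1}\le\big((1+\epsilon)^{-2}+C\delta/h^2\big)Q_j+C .$$
Hence $\sum_{j<t}Q_j\le C(h^{-2}+t)$. This also holds trivially for $h>h_0$.

Now $\Psi(T(0))=0$, so (14) and (15) give $\mathbb E\Psi_{t\wedge\tau}\le C\delta\sum_{j<t}Q_j$. Since $\Psi_\tau>1$ and $\Psi\le2$, both claims follow. ∎

**Lemma 6:** Let $h\le h_0$ and $D_t=\log(\tilde r_t/\tilde y_t)\ge0$. Then
$$\big\|\max_{t\le\sigma}D_t\big\|_2\le C(1+h/\sqrt\delta).$$

*Proof:* Put $\eta_t=h+\sqrt\delta+|\zeta_{t+1}|$. By (3), $\tilde r_{t+1}\le\alpha_t\tilde r_t+C\eta_t$ and $\alpha_t\tilde y_t\le\tilde y_{t+1}+C\eta_t$. The factor $\alpha_t$ cancels in $D_{t+1}-D_t$, so
$$D_{t+1}-D_t\le C\eta_t(\tilde y_t^{-1}+\tilde y_{t+1}^{-1}).$$
Lemma 4(a) and $\tilde y^2\ge\delta$ give $\|\tilde y_t^{-1}\mathbf 1\{\sigma\ge t\}\|_4\le\kappa^{t/4}/\sqrt\delta$. Also $\|\eta_t\|_4\le C(h+\sqrt\delta)$ and $D_0=0$. Apply Hölder's inequality and sum over $t$. ∎

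**Proof of Theorem 1(iii):** *Upper bound.* If $m\le\delta^{-1/2}$, Lemma 5 gives
$$h\,\mathbb E\Psi_m\le C\min\{h,\ \delta/h+m\delta\}\le C\sqrt\delta .$$

Let $m>\delta^{-1/2}$. We must show that $h\,\mathbb E\Psi_m\le C(1/m+\delta)$, and we may assume $h\ge C_2\delta$. By Lemma 4(a), $P(\sigma>m/2)\le C\delta$. Lemma 4(b) and the strong Markov property give
$$\mathbb E\Psi_m\le C\,\mathbb E\min\{1,e^{-chm}L(w_\sigma)\}+C\delta/h. \tag{17}$$
If $h\ge\delta^{1/4}$, then $hm\ge\delta^{-1/4}$ and $L\le2/\delta$, so the first term is $O(\delta)$.

Suppose $h<\delta^{1/4}$, which implies $h\le h_0$. Lemmas 4(a) and 5 at $t=\lceil h^{-2}\rceil$ give
$$P(x_\sigma<0)\le P(\sigma>t)+P(\tau\le t)\le C\delta/h^2 .$$
Since $s\ge y^2/(2r^2)$, $\mu\ge\delta$ and $r_*\le r_\sigma\le R$, we have $L(w_\sigma)\le Ce^{2D_\sigma}$. Also $L(w_\sigma)\le1$ unless $x_\sigma<0$. By Lemma 6 and the Cauchy–Schwarz inequality,
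$$\mathbb E\log(3+L(w_\sigma))\le C+C(1+h/\sqrt\delta)\min\{1,\sqrt\delta/h\}\le C .$$
For $b>0$ we have $\min\{1,e^{-b}L\}\le2\log(3+L)/b$. So the first term of (17) is at most $C/(hm)$, as required.

*Lower bound.* Let $c_3\le1$ be a small constant. By (10) we may assume $m\le c_3/\delta$. Take $h=c_3\min\{\sqrt\delta,1/m\}$. It suffices to show that $\mathbb E\Psi_m\ge c$.

Fix $m_0$ with $2M_1\kappa^{m_0}\le1/4$. For $m\le m_0$, (3) gives $\|r_m\|_4\le C\sqrt\delta$, and (9) proves the claim.

For $m>m_0$, put $\varsigma=\min\{\sigma,m\}$. By Lemma 6, $\tilde y_\varsigma\ge c\,\tilde r_\varsigma$ with probability at least $3/4$. When $\sigma\le m$, this event forces $y_\varsigma^2\ge M_1\delta$, because $r_\sigma\ge r_*$. By Lemma 4(a),
$$P(\sigma>m,\ y_m^2<M_1\delta)\le2M_1\kappa^m\le1/4 .$$
Thus $y_\varsigma\ge\tilde y_\varsigma/\sqrt2\ge c\,r_\varsigma$ with probability at least $1/2$. By (4), $\mathbb E\Psi_\varsigma\ge c_4$, where $c_4>0$ does not depend on $c_3$.

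By (14), (15) and Lemma 4(b), each stage after $\sigma$ lowers the expectation of $\Psi$ by at most $C(h+\delta)$. Therefore
$$\mathbb E\Psi_m\ge c_4-Cm(h+\delta)\ge c_4-2Cc_3\ge c_4/2$$
for small $c_3$. Lemma 1 completes the proof. ∎

**Proof of Theorem 2:** Substitute $d/N=md/n\asymp(d/n)^{1-\gamma}$ and $1/m\asymp(d/n)^\gamma$ into Theorem 1. For (2), divide part (iii) by $\sqrt{d/n}=1/m_*$. ∎
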